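\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bC}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{The Least Singular Value of a Sparse Complex Gaussian Matrix at All Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix with independent entries, each a standard complex Gaussian with probability $p$ and zero otherwise, where $(\log n)^{20}\le np<n$. We determine
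\[
\bP[0<\s_n(A)\le\e]
\]
up to a factor $1+o(1)$ as $n\to\infty$, uniformly over all $\e>0$ and with no additive error. The answer is a sum of two explicit terms. One is Edelman's law $1-e^{-n\e^2/p}$. The other comes from matrices that become triangular after permuting rows and columns. It takes over abruptly when $\log \e^{-2}$ passes $(e+o(1))(1-p)^{-n/2}/(np^2)$.
\end{abstract}

\section{Introduction}\label{intro}

Write $\s_1\ge\dots\ge\s_n$ for the singular values of an $n\times n$ matrix. If $G$ has i.i.d.\ $\cN_\bC(0,1)$ entries, then Edelman's formula \cite{Ede} reads
\[
\bP[\s_n(G)\le\e]=1-e^{-n\e^2},\qquad \e\ge0.
\]
Our goal is an asymptotic formula for sparse matrices that is likewise valid for every $\e$.

Let $A$ be the $n\times n$ matrix with entries $A_{ij}=\delta_{ij}\xi_{ij}$, where all the variables are independent, $\delta_{ij}$ is Bernoulli with mean $p$, and $\xi_{ij}\sim\cN_\bC(0,1)$. Following work of Basak and Rudelson \cite{BR} on real sparse matrices, Zeng \cite{Zen} proved:

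\begin{thm}[Zeng]\label{zeng}
Let $p=n^{\delta-1}$ with $\delta\in(0,1)$ fixed. For some $c>0$ and all large $n$,
\[
\bP[\s_n(A)\le\e]\le e^{-cnp}+O(n\e^2/p),\qquad \e\ge0.
\]
\end{thm}

Two other results on this model are close to ours. Shah, Srivastava and Zeng \cite{SSZ} obtain the power $\e^2$ for deterministic shifts of $A$, also for polylogarithmic $np$, with a larger prefactor and the same type of additive term. Che and Lopatto \cite{CL} prove the Gaussian limit law for the least singular value when $np\ge n^\delta$, with additive error $O(n^{-c})$. They treat real entries and note that the complex case is the same. For dense real matrices, the sharp constant in front of $\e$ is known up to an exponentially small additive term: see \cite{SSS} for subgaussian entries, with a factor $1+o(1)$, and \cite{HC,Gon} for random signs.

Some additive term is necessary, since $A$ is singular with positive probability. But a bound like Theorem \ref{zeng} stops improving once $\e<e^{-cnp}$. It does not describe the tail of $\|A^{-1}\|$ on the event that $A$ is invertible, and it bounds no moment of $\|A^{-1}\|$ on that event.

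We separate the atom at zero from the rest of the distribution and find the asymptotics of both. Put $\log_+=\max(\log,0)$ and
\[
L_*=(1-p)^{-n/2}\left(n!\,p^{2n}\right)^{-\frac1{n-1}}=(e+o(1))\,\frac{(1-p)^{-n/2}}{np^2}.
\]
Our main result is:

\begin{thm}\label{main}
Let $n$ be sufficiently large and $(\log n)^{20}\le np<n$. Then for every $\e>0$,
\[
\bP[0<\s_n(A)\le\e]=\left(1+O\left(\frac{\log^9n}{\sqrt{np}}\right)\right)
\left(1-e^{-n\e^2/p}+\frac{n\e^2}{p}\left(\frac{\log_+\e^{-2}}{L_*}\right)^{n-1}\right).
\]
Moreover $\bP[\s_n(A)=0]=(1+O(e^{-cnp}))\,2n(1-p)^n$. All constants are absolute.
\end{thm}

The statement about the atom is a classical count of perfect matching obstructions, in the manner of Erd\H{o}s and R\'enyi \cite{ER}. The new content is the first formula, with its relative error at every scale.

The term containing $L_*$ never exceeds $n!^2(1-p)^{\binom n2}$. Hence
\[
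\bP[\s_n(A)\le\e]\le(1+o(1))\left(2n(1-p)^n+\frac{n\e^2}p\right),\qquad\e\ge0,
\]
which is Theorem \ref{zeng} in a wider range of $p$ and with both terms asymptotically sharp.

Theorem \ref{main} also says how far the $\e^2$ law extends. Conditionally on invertibility, Edelman's law holds with relative error $o(1)$ whenever $\log\e^{-2}\le L_*/2$. For $p=n^{\delta-1}$ this reaches down to
\[
\e=\exp\left(-e^{(1/2+o(1))n^\delta}\right).
\]
Slightly further down, the law fails. If $\log\e^{-2}=(1+t/n)L_*$ with $t\in\mathbb R$ fixed, then
\[
\frac{\bP[0<\s_n(A)\le\e]}{n\e^2/p}\longrightarrow1+e^t.
\]

\section{Proof Overview}\label{overview}

The \emph{pattern} of $A$ is $S=\{(i,j):\delta_{ij}=1\}$, viewed as a bipartite graph between rows and columns. Up to a null event, $A$ is invertible exactly when $S$ has a perfect matching.

We call a square pattern of order $n$ \emph{indecomposable} (the usual term is \emph{fully indecomposable}) if it has a perfect matching and no $a\times(n-a)$ zero submatrix with $1\le a<n$. The second condition says that every nonempty proper set $J$ of columns has at least $|J|+1$ neighbours, or equivalently that the same holds for rows. For $n\ge2$ it implies the first condition, by Hall's theorem.

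Let $\cI$ be the event that $S$ is indecomposable. Let $\cD$ be the event that $S$ has a perfect matching but is not indecomposable. Write
\[
d=np,\quad q=1-p,\quad X=\s_n(A)^2,\quad \zeta=\frac{\log^9n}{\sqrt d},\quad
\kappa=\frac{n!^2\,p^{2n-1}q^{\binom n2}}{(n-1)!}=\frac np\,L_*^{1-n}.
\]
Each of the two events produces one term of Theorem \ref{main}.

\begin{thm}\label{indec}
Under the assumptions of Theorem \ref{main}, for every $x>0$,
\[
\bP[\cI,\ X\le x]=(1+O(\zeta))\left(1-e^{-nx/p}\right).
\]
\end{thm}

\begin{thm}\label{dec}
Under the assumptions of Theorem \ref{main}, for every $x>0$,
\[
\bP[\cD,\ X\le x]=(1+O(1/n))\,\kappa\,x\log_+^{n-1}(1/x)+O\left(e^{-cd}\min(x,1)\right).
\]
\end{thm}

Since $1-e^{-nx/p}\ge\frac12\min(x,1)$, adding these with $x=\e^2$ gives the first formula of Theorem \ref{main}. The formula for the atom is Lemma \ref{patterns}.

\subsection{Theorem \ref{indec} Proof Overview}

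The usual proofs discard exceptional events of small probability. We cannot do so, because $x$ may be far smaller than the probability of any such event. Instead, Section \ref{fixed} shows that \emph{every} indecomposable pattern has a tail bound linear in $x$. The coefficient depends on how badly the pattern fails to expand, and it is small enough to be averaged over $S$. The same argument shows that suitable exceptional events contribute only a tiny multiple of $x$.

Gaussian integration by parts then gives an exact integral equation for the law of $X$ (Section \ref{indecproof}). Off an exceptional event, the resolvent bound of Section \ref{resolvent} reduces it to the equation of the exponential distribution.

\subsection{Theorem \ref{dec} Proof Overview}

On $\cD$ the matrix can be permuted to a block triangular form with indecomposable diagonal blocks. Its inverse is a sum over chains of blocks. A chain of $\ell$ blocks has a tail of order $x\log^{\ell-1}(1/x)$, and it requires at least $(\ell-1)(n-\ell/2)$ prescribed zeros. The number of zeros per logarithm is smallest at $\ell=n$. This is why the fully triangular patterns overtake the first term before any intermediate pattern does. Section \ref{decproof} carries out the count.

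\section{Notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$A,\delta_{ij},\xi_{ij},p$&As in Section \ref{intro}.\\
$S,\cI,\cD,d,q,X,\zeta,\kappa$&As in Section \ref{overview}.\\
$\bP_S,\bE_S$&Probability and expectation given the pattern $S$.\\
$N(J)$&Neighbours in $S$ of a set of columns or of rows.\\
$\|\cdot\|$, $\|\cdot\|_{HS}$&Euclidean or operator norm; Hilbert--Schmidt norm.\\
$w_s^*$&The $s$-th largest modulus of a coordinate of $w$.\\
$\omega$&$\log^3n$.\\
$c,C$&Positive absolute constants that may change.\\
\hline
\end{tabular}
\end{center}

We set $w_s^*=0$ if $s$ exceeds the length of $w$. The assumptions of Theorem \ref{main} are in force unless a statement says otherwise. Statements about a fixed pattern do not involve $p$ and do not need $n$ to be large.

\section{Preliminaries}

\begin{lem}\label{patterns}
We have $\bP[\cI]\ge1-e^{-cd}$ and $\bP[X=0]=(1+O(e^{-cd}))\,2nq^n$.
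\end{lem}

\begin{proof}
A union bound over zero submatrices gives
\[
1-\bP[\cI]\le\sum_{a=1}^{n-1}\binom na^2q^{a(n-a)}\le2\sum_{a\ge1}\left(n^2e^{-d/2}\right)^a\le e^{-cd}.
\]
By Hall's theorem, $S$ has no perfect matching exactly when it has an $a\times(n+1-a)$ zero submatrix for some $1\le a\le n$. The cases $a=1,n$ are zero rows and columns. Their union has probability $2nq^n-O(n^2q^{2n-1})$. Since $a(n+1-a)=n+(a-1)(n-a)$, the other cases contribute at most
\[
2q^n\sum_{2\le a\le(n+1)/2}\left(n^3e^{-d/3}\right)^{a-1}\le q^ne^{-cd}.\qedhere
\]
\end{proof}

We will use Anderson's inequality \cite{And}: for a centered Gaussian vector $Z$, a fixed vector $z$ and a seminorm $|\cdot|$,
\begin{equation}\label{anderson}
\bP[|Z+z|\le t]\le\bP[|Z|\le t],\qquad t\ge0.
\end{equation}
The next lemma averages over a single entry, in the spirit of Wegner's estimate \cite{Weg}.

\begin{lem}\label{oneentry}
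Let $M$ be a fixed square matrix, $M(z)=M+ze_ie_j^T$, and $\xi\sim\cN_\bC(0,1)$. For $\e,\theta>0$, the probability that there are unit vectors $u,v$ with
\[
\|M(\xi)v\|\le\e,\qquad\|M(\xi)^*u\|\le\e,\qquad|u_i||v_j|\ge\theta
\]
is at most $4\e^2/\theta^2$.
\end{lem}

\begin{proof}
Suppose the values $z$ and $z'$ have this property, with vectors $u,v$ and $u',v'$. Then
\[
|z-z'||u_i||v_j'|=|u^*M(z)v'-u^*M(z')v'|\le2\e,
\]
and in the same way $|z-z'||u_i'||v_j|\le2\e$. Multiplying gives $|z-z'|\le2\e/\theta$. So all such values lie in one disc of radius $2\e/\theta$, and the density of $\xi$ is at most $1/\pi$.
\end{proof}

Indecomposability enters through the following lemma. Let $A_J$ be the submatrix formed by the columns in $J$.

\begin{lem}\label{tall}
Let $S$ be an indecomposable pattern of order $n\ge2$, and let $J$ be a proper subset of the columns. There is a function $\tau_J\in[0,1]$ of $A_J$ such that
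\[
\bE_S\,\tau_J^{-2}\le2(2n)^{3|J|},
\]
and such that $\|A_Jw\|\ge\tau_J\|w\|$ for all $w$ whenever $\|A\|\le2n$.
\end{lem}

\begin{proof}
Set $\tau_\emptyset=1$. For $J\neq\emptyset$, put $V=\det(A_J^*A_J)$ and $\tau_J=\min(1,(2n)^{-|J|}V^{1/2})$. The last assertion holds because $V^{1/2}$ is the product of the singular values of $A_J$. It remains to show that $\bE_SV^{-1}\le(2n)^{|J|}$.

We use a theorem of Lov\'asz (\cite{Lov}; see also \cite[Section 1.3]{LP}): if every nonempty $T\subset J$ has at least $|T|+1$ neighbours, then the bipartite graph contains a forest in which every vertex of $J$ has degree exactly two.

As a function of one column, $V^{1/2}$ is a seminorm. By \eqref{anderson}, applied one column at a time, deleting the entries outside the forest can only increase $\bE_SV^{-1}$. So assume that $A_J$ is supported on the forest, and regard each column as an edge joining two rows. Then $V$ is a product over the trees of the forest.

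Consider one tree, and let $g_e,g_e'$ be the two entries of its column $e$. If we delete a row $r$ of the tree, the remaining square block has a unique perfect matching, which pairs each $e$ with its endpoint farther from $r$. Let $g_{e,r}\in\{g_e,g_e'\}$ be the entry at that endpoint. By the Cauchy--Binet formula and the inequality of arithmetic and geometric means, the factor of $V$ belonging to this tree is
\[
\sum_r\prod_e|g_{e,r}|^2\ \ge\ \prod_e|g_e|^{2\alpha_e}|g_e'|^{2(1-\alpha_e)}.
\]
Here $\alpha_e$ is the fraction of rows $r$ of the tree with $g_{e,r}=g_e$. There are rows on both sides of $e$, so $1/n\le\alpha_e\le1-1/n$. Therefore
\[
\bE_SV^{-1}\le\prod_{e\in J}\Gamma(1-\alpha_e)\Gamma(\alpha_e)=\prod_{e\in J}\frac\pi{\sin\pi\alpha_e}\le(2n)^{|J|}.\qedhere
\]
\end{proof}

Finally, let $\phi_\ell$ be the distribution function of a product of $\ell$ independent uniform variables on $[0,1]$. For $0<y\le1$,
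\[
\phi_\ell(y)=y\sum_{j=0}^{\ell-1}\frac{\log^j(1/y)}{j!},\qquad \phi_\ell'(y)=\frac{\log^{\ell-1}(1/y)}{(\ell-1)!}.
\]
Thus $\phi_\ell$ is concave on $[0,\infty)$, and for all $y>0$,
\begin{equation}\label{phi}
\frac{y\log_+^{\ell-1}(1/y)}{(\ell-1)!}\le\phi_\ell(y)\le\frac{y\,(\ell+\log_+(1/y))^{\ell-1}}{(\ell-1)!},
\end{equation}
where the lower bound is for $\ell\ge2$.

\section{A Bound for Every Indecomposable Pattern}\label{fixed}

We first measure how far a pattern is from an expander. Let $s_0=\lfloor n/50\rfloor$. A set of rows $I$ and a set of columns $J$ form a \emph{thin pair}, of size $|I|+|J|$, if
\[
|I|+|J|\le2s_0\quad\text{and}\quad|N(J)\setminus I|+|N(I)\setminus J|\le11(|I|+|J|).
\]
The empty pair is thin. Call $S$ \emph{regular} if $n\ge50$, every thin pair has size at most $s_0$, and $S$ has no $s_0\times s_0$ zero submatrix.

If $S$ is regular, fix a thin pair $(I,J)$ of maximal size. Otherwise let $I$ and $J$ consist of all rows and all columns. In both cases the \emph{defect} of $S$ is $k(S)=|I|+|J|$. For regular $S$, maximality gives
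\begin{equation}\label{expand}
|N(T)\setminus(I\cup N(J))|\ge11|T|\qquad\text{for all }T\subset J^c\text{ with }|T|\le s_0,
\end{equation}
since otherwise $(I,J\cup T)$ would be a larger thin pair. The same holds with rows and columns exchanged.

The aim of this section is to prove:

\begin{thm}\label{apriori}
Let $S$ be an indecomposable pattern of order $n\ge2$, and let $x>0$.
\begin{enumerate}
\item[(a)] We have $\bP_S[X\le x]\le n^{C(k(S)+\log n)}\,x$.
\item[(b)] Suppose $k(S)=0$. For each $i,j$ let $\cB_{ij}$ be an event that does not depend on $\xi_{ij}$, and let $\cB=\bigcap_{i,j}\cB_{ij}$. Then
\[
\bP_S[\cB,\ X\le x]\le n^{C\log n}\Big(e^{-n^2}+\sum_{i,j}\bP_S[\cB_{ij}]^{1/3}\Big)\,x.
\]
\end{enumerate}
\end{thm}

\begin{remark}
There is an algebraic reason to expect no logarithms in (a). The determinant of an indecomposable pattern is an irreducible multilinear polynomial, and Bath, Musta\c{t}\u{a} and Walther \cite{BMW} show that such polynomials define hypersurfaces with rational singularities. We need explicit constants and do not use their theorem.
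\end{remark}

\subsection{Spreading of Almost Null Vectors}

Passing from the largest coordinates of a vector to the smaller ones, scale by scale, is a standard device for sparse matrices \cite{BR,Zen,SSZ}. We need a version with a moment bound in place of a failure probability.

\begin{lem}\label{spread}
Let $n\ge50$. Let $B$ be a matrix with a fixed pattern, filled with independent $\cN_\bC(0,1)$ entries, and having between $s_0$ and $n$ columns. Suppose every set $T$ of at most $s_0$ columns has at least $10|T|$ neighbours. Then there is a function $\rho\in[0,1]$ of $B$ with $\bE\rho^{-6}\le n^{C\log n}$ such that, whenever $\|B\|\le2n$,
\[
\rho\|w\|_\infty\le\max(\|Bw\|,w^*_{s_0})\qquad\text{for all }w.
\]
\end{lem}

\begin{proof}
Let $s$ run over the powers of two $1,2,4,\dots$ that are at most $s_0$, and put
\[
\mu_s=\inf\{\|Bw\|:\ |\supp w|\le2s,\ w_s^*=1\}.
\]
Define $\rho=\prod_s\big(\min(1,\mu_s)/(3n^{3/2})\big)$ if $\|B\|\le2n$, and $\rho=1$ otherwise.

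Suppose $\|B\|\le2n$. Truncating any $w$ to its $2s$ largest coordinates gives $\mu_sw_s^*\le\|Bw\|+2n^{3/2}w_{2s}^*$. Hence
\[
\frac{\min(1,\mu_s)}{3n^{3/2}}\max(\|Bw\|,w_s^*)\le\max(\|Bw\|,w^*_{2s}),
\]
and iterating over $s$ gives the stated inequality.

For the moment bound, we claim that
\begin{equation}\label{mus}
\bP[\mu_s<t,\ \|B\|\le2n]\le(Cn^{10}t^{16})^s,\qquad0<t\le1.
\end{equation}
On this event, take $w$ as in the definition of $\mu_s$ with $\|Bw\|<t$. Round each coordinate to the nearest point of $h(\mathbb Z+\mathrm i\mathbb Z)$, where $h=t/n^2$. The resulting vector $w'$ has $\|Bw'\|\le2t$. It has a set $T$ of $s$ coordinates of modulus at least $1/2$, and at most $s$ further nonzero coordinates, each of modulus at most $2$.

Fix such a vector $w'$. By Hall's theorem, the columns $j\in T$ can be assigned disjoint sets of ten neighbouring rows. In a row assigned to $j$, the coordinate of $Bw'$ is a complex Gaussian of variance at least $|w_j'|^2$. The rows are independent, so
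\[
\bP[\|Bw'\|\le2t]\le\prod_{j\in T}(2t/|w_j'|)^{20}.
\]
There are at most $n^s$ choices of $T$ and $(Cn/h^2)^s$ choices of $w'$ off $T$. The sum of $|z|^{-20}$ over lattice points with $|z|\ge1/2$ is at most $C/h^2$. The union bound therefore gives $(Cn^2t^{20}/h^4)^s$, which is \eqref{mus}.

For $0<y\le1$, apply \eqref{mus} with $t=y^{1/s}/(C_1n)$, where the constant $C_1$ is so large that the right side is at most $2^{-s}y^{16}$. Since $\sum_s1/s\le2$, a union bound over $s$ yields
\[
\bP[\rho<y^2n^{-C\log n}]\le y^{16}.
\]
Integrating this tail bounds $\bE\rho^{-6}$.
\end{proof}

\subsection{Proof of Theorem \ref{apriori}}

\begin{proof}
Let $\Omega=\{\|A\|_{HS}\le2n\}$. Since $\bE e^{|\xi_{ij}|^2/2}=2$, we have $\bP_S[\Omega^c]\le2^{n^2}e^{-2n^2}\le e^{-n^2}$. Given $S$, the radius $\|A\|_{HS}$ is independent of the direction $A/\|A\|_{HS}$. For a fixed direction, the event $\{X\le x\}$ is decreasing in the radius and $\Omega^c$ is increasing. Hence
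\begin{equation}\label{radial}
\bP_S[\Omega^c,\ X\le x]\le e^{-n^2}\,\bP_S[X\le x].
\end{equation}

Now suppose that $\Omega$ holds and $X\le x=\e^2$. Take unit vectors $u,v$ with $\|Av\|\le\e$ and $\|A^*u\|\le\e$. Let $(I,J)$ be the pair that defines the defect.

\emph{Choice of an edge.} If $S$ is regular, put $a=(u_{I^c})^*_{s_0}$ and $b=(v_{J^c})^*_{s_0}$. Otherwise put $a=b=0$. In both cases some $(i,j)\in S$ has $|u_i|\ge a$ and $|v_j|\ge b$. Among these edges choose one that maximizes $|u_i|+|v_j|$, and set
\[
I'=\{i'\in I:|u_{i'}|>|u_i|\},\qquad J'=\{j'\in J:|v_{j'}|>|v_j|\}.
\]
By maximality,
\begin{equation}\label{adm}
(i,j)\in S,\qquad I'\subset I\setminus\{i\},\qquad J'\subset J\setminus\{j\},\qquad S\cap(I'\times J')=\emptyset.
\end{equation}
At most $n^22^{k(S)}$ quadruples $(i,j,I',J')$ satisfy \eqref{adm}.

\emph{Variables attached to a quadruple.} Fix any quadruple satisfying \eqref{adm}. Let $\tau$ be given by Lemma \ref{tall} for the columns $J'$ of $A$, and $\tau'$ for the columns $I'$ of $A^*$.

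If $S$ is regular, let $B$ be the submatrix of $A$ with columns $J^c$ and with the rows outside $I\cup N(J)\cup\{i\}$. By \eqref{expand}, Lemma \ref{spread} applies to $B$ and gives a variable $\rho$. Define $\rho'$ in the same way from the submatrix of $A^*$ with columns $I^c$ and rows outside $J\cup N(I)\cup\{j\}$. If $S$ is not regular, put $\rho=\rho'=1$.

By \eqref{adm}, the four objects
\[
\xi_{ij},\qquad\tau,\qquad\tau',\qquad(\rho,\rho')
\]
depend on disjoint sets of Gaussian entries. They are therefore independent under $\bP_S$. Put $\theta=\rho\rho'\tau\tau'/(16n^3)$.

\emph{The chosen edge carries weight.} Return to the quadruple chosen from $u,v$, and let $m=\max(\e,|v_j|)$. In the regular case, the rows of $A$ used in $B$ vanish on $J$, so $\|Bv_{J^c}\|\le\|Av\|\le\e$. Lemma \ref{spread} then gives $\|v_{J^c}\|_\infty\le m/\rho$. In the other case $J^c$ is empty. On $J\setminus J'$ the coordinates of $v$ have modulus at most $|v_j|$. Thus $\|v_{(J')^c}\|\le\sqrt n\,m/\rho$, and
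\[
\tau\|v_{J'}\|\le\|A_{J'}v_{J'}\|\le\e+2n^{3/2}m/\rho.
\]
Since $\|v\|=1$, we obtain the first of the following bounds. The second is symmetric.
\[
\max(\e,|v_j|)\ge\frac{\rho\tau}{4n^{3/2}},\qquad\max(\e,|u_i|)\ge\frac{\rho'\tau'}{4n^{3/2}}.
\]
Both right sides are at most $1$, and their product is $\theta$. So either $\e\ge\theta$ or $|u_i||v_j|\ge\theta$.

\emph{Union bound.} Fix a quadruple and condition on every Gaussian except $\xi_{ij}$. This fixes $\theta$. The probability that there are $u,v$ satisfying the last alternative is at most $4x/\theta^2$. This is trivial if $\e\ge\theta$, and is Lemma \ref{oneentry} otherwise. By independence and Lemmas \ref{tall} and \ref{spread},
\[
\bP_S[\Omega,\ X\le x]\le\sum_{(i,j,I',J')}4x\,\bE_S\theta^{-2}\le n^{C(k(S)+\log n)}x.
\]
With \eqref{radial}, this proves (a).

In (b) we have $I=J=\emptyset$ and $\tau=\tau'=1$. The conditioning also determines whether $\cB_{ij}$ holds. Hence
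\[
\bP_S[\cB,\ \Omega,\ X\le x]\le Cn^6x\sum_{(i,j)\in S}\bE_S\left[(\rho\rho')^{-2}\mathbf 1_{\cB_{ij}}\right].
\]
Apply H\"older's inequality with exponents $3,3,3$, and use \eqref{radial} and (a) on $\Omega^c$.
\end{proof}

\subsection{Averaging over the Pattern}

\begin{lem}\label{blocks}
For all $x>0$ we have $\bP[\cI,\ k(S)\ge1,\ X\le x]\le e^{-cd}x$. Moreover, if $D$ is an $m\times m$ submatrix of $A$ in a fixed position, then
\[
\bP[D\text{ has an indecomposable pattern},\ \s_m(D)^2\le x]\le K_mx,
\]
where, for an absolute constant $C_0$,
\[
K_1=p,\qquad K_m=n^{C_0m}\quad(2\le m\le n/2),\qquad K_m=n^{C_0\log n}\quad(m>n/2).
\]
\end{lem}

\begin{proof}
A thin pair of size $k\ge1$ yields $\lceil k/2\rceil$ rows, or $\lceil k/2\rceil$ columns, with at most $12k\le n/2$ neighbours. This has probability at most $2n^{13k}e^{-dk/4}$. An $s_0\times s_0$ zero submatrix occurs with probability at most $4^ne^{-ps_0^2}\le e^{-cdn}$. Therefore
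\begin{equation}\label{defect}
\bP[k(S)=k]\le e^{-cdk},\qquad k\ge1,
\end{equation}
including the value $k=2n$ taken by patterns that are not regular. Summing Theorem \ref{apriori}(a) against \eqref{defect} gives the first claim. Including the term $k=0$ gives $\bP[\cI,\ X\le x]\le n^{C\log n}x$.

This argument only needs $n$ to be large and $np\ge\log^4n$. It therefore applies to $D$ when $m>n/2$. For $2\le m\le n/2$, use Theorem \ref{apriori}(a) and the fact that the defect is at most $2m$. For $m=1$ the probability is $p(1-e^{-x})\le px$.
\end{proof}

\section{Resolvent Bound}\label{resolvent}

Let $\eta_t=2^{-t}\sqrt d$ for $0\le t\le t_*=\lfloor\log_2(n/\omega)\rfloor$, and let $\eta_*=\eta_{t_*}$. Then
\[
\omega\sqrt d/n\le\eta_*\le2\omega\sqrt d/n.
\]
For a matrix $B$ write $W_B(\eta)=\eta(B^*B+\eta^2)^{-1}$. Call $B$ \emph{flat} if all diagonal entries of $W_B(\eta_t)$ are at most $2/\sqrt d$, for every $0\le t\le t_*$. Let $\cM_r$ be the family of matrices obtained from $A$ or $A^*$ by deleting at most $r$ rows and columns in total.

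\begin{thm}\label{flat}
With probability at least $1-e^{-c\omega}$, every matrix in $\cM_1$ is flat.
\end{thm}

This is a weak local law. We prove it by the usual Schur complement and multiscale bootstrap argument (see \cite{BK}).

\begin{lem}\label{quad}
Let $W$ be a fixed positive semidefinite matrix of order at most $n$, with diagonal entries at most $4/\sqrt d$ and $\|W\|\le1/\eta_*$. Let $Y$ have independent coordinates distributed as $A_{11}$. Then
\[
\bP\left[|Y^*WY-p\tr W|>\sqrt d/8\right]\le e^{-c\omega}.
\]
\end{lem}

\begin{proof}
Let $P$ be the coordinate projection onto the support of $Y$, and let $V=PWP$. Then $\tr V$ is a sum of independent terms bounded by $4/\sqrt d$, with total variance at most $16$. By Bernstein's inequality, $|\tr V-p\tr W|\le\sqrt d/16$ except with probability $2e^{-cd}$. In that case $\tr V\le5\sqrt d$.

The matrix Chernoff bound \cite{Tro} states that independent positive semidefinite matrices $Z_j$ of order at most $n$, with $\|Z_j\|\le R$ and $\|\sum\bE Z_j\|\le\mu$, satisfy
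\[
\bP\Big[\big\|\textstyle\sum Z_j\big\|\ge s\Big]\le n(e\mu/s)^{s/R},\qquad s\ge e\mu.
\]
Take $Z_j=P_{jj}W^{1/2}e_je_j^*W^{1/2}$, $R=4/\sqrt d$ and $\mu=\sqrt d/\omega$. Since $\|V\|=\|\sum Z_j\|$ and $d\ge\omega^2$, we get $\|V\|\le e^2\sqrt d/\omega$ except with probability $ne^{-\omega}$.

Given such a $P$, the form $Y^*WY$ is distributed as $\sum_a\lambda_aE_a$, where the $\lambda_a$ are the eigenvalues of $V$ and the $E_a$ are independent standard exponentials. We have $\max\lambda_a\le C\sqrt d/\omega$ and $\sum\lambda_a^2\le Cd/\omega$. Bernstein's inequality gives $|Y^*WY-\tr V|\le\sqrt d/16$ except with probability $2e^{-c\omega}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flat}]
Consider a matrix $B\in\cM_{t_*+1}$, a column $Y$ of $B$, and a scale $\eta_t$. Let $B'$ be the adjoint of the matrix obtained by removing $Y$ from $B$. It is independent of $Y$. There are $n^{O(\log n)}$ such choices. By Lemma \ref{quad}, with probability at least $1-e^{-c\omega}$, all of them satisfy
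\begin{equation}\label{conc}
\max_iW_{B'}(\eta_t)_{ii}\le\frac4{\sqrt d}\quad\Longrightarrow\quad
|Y^*W_{B'}(\eta_t)Y-p\tr W_{B'}(\eta_t)|\le\frac{\sqrt d}8.
\end{equation}
On this event we show, by induction on $t$, that $\max_jW_B(\eta_t)_{jj}\le2/\sqrt d$ for all $B\in\cM_{t_*+1-t}$. This implies the theorem. The case $t=0$ follows from $\|W_B(\eta)\|\le1/\eta$.

Let $t\ge1$ and $B\in\cM_{t_*+1-t}$, and let $Y$ be the $j$-th column of $B$. Then $B'\in\cM_{t_*+2-t}$ and $W_{B'}(\eta_t)\preceq2W_{B'}(\eta_{t-1})$. So the hypothesis of \eqref{conc} holds. From now on all resolvents are taken at $\eta=\eta_t$. The Schur complement formula gives
\[
1/(W_B)_{jj}=\eta+Y^*W_{B'}Y.
\]
Interlacing gives $|\tr W_{B'}-\tr W_{B^*}|\le1/\eta$. Since $B^*B$ and $BB^*$ have the same nonzero eigenvalues, $|\tr W_{B^*}-\tr W_B|\le(t_*+1)/\eta$. Also $p(t_*+2)/\eta\le\sqrt d/8$. Setting $z=(\eta+p\tr W_B)/\sqrt d$, we conclude that
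\[
\left|\frac1{\sqrt d\,(W_B)_{jj}}-z\right|\le\frac14\qquad\text{for every }j.
\]
As $B$ has $n-O(\log n)$ columns, it follows that
\[
z\ge\frac1n\sum_j\sqrt d\,(W_B)_{jj}\ge\frac{1-o(1)}{z+1/4}.
\]
This forces $z\ge3/4$. Hence $\sqrt d\,(W_B)_{jj}\le1/(z-1/4)\le2$.
\end{proof}

\section{Proof of Theorem \ref{indec}}\label{indecproof}

For invertible $A$, fix measurably a singular value decomposition $A=\sum_k\s_ku^{(k)}(v^{(k)})^*$. Write $u=u^{(n)}$ and $v=v^{(n)}$, and define
\[
Q=\s_n\sum_{(i,j)\in S}u_i\,\overline{v_j}\,(A^{-1})_{ji}.
\]
By Cauchy--Schwarz, $|Q|\le\s_n\|A^{-1}\|_{HS}\le\sqrt n$. The following identity is a loop equation, that is, an instance of Gaussian integration by parts.

\begin{lem}\label{loop}
If $S$ has a perfect matching, then for every $x>0$,
\[
n\,\bE_S\min(X,x)=\bE_S\left[Q\,\mathbf 1_{X\le x}\right].
\]
\end{lem}

\begin{proof}
As a function of $(\xi_{ij})_{(i,j)\in S}$, the variable $X$ is locally Lipschitz, so it is differentiable almost everywhere. We have $\s_n(A')^2\le\|A'v\|^2$ for all $A'$, with equality at $A'=A$. At a point of differentiability the two functions thus have the same gradient. Writing $\bar\partial_{ij}=\partial/\partial\overline{\xi_{ij}}$, we get
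\[
\bar\partial_{ij}X=(Av)_i\overline{v_j}=\s_nu_i\overline{v_j}.
\]
Let $f$ be a $C^1$ function with $f(0)=0$ whose derivative has compact support in $(0,\infty)$. Then $G=f(X)(A^{-1})_{ji}$, extended by zero to singular matrices, is bounded and Lipschitz. Gaussian integration by parts gives $\bE_S[\xi_{ij}G]=\bE_S[\bar\partial_{ij}G]$.

The entries of $A^{-1}$ are holomorphic, so $\bar\partial_{ij}$ acts only on $f(X)$. Summing over $(i,j)\in S$ and using $\sum_{i,j}A_{ij}(A^{-1})_{ji}=n$, we obtain
\[
n\,\bE_Sf(X)=\bE_S[f'(X)Q].
\]
Let $f'$ increase to $\mathbf 1_{(0,x)}$. The lemma follows because $Q$ is bounded and $\bP_S[X=x]=0$. To see the latter, condition on the direction of $A$.
\end{proof}

For the full pattern $Q=1$, and Lemma \ref{loop} recovers Edelman's formula. We now show that $Q$ is close to $p$ off a suitable exceptional event.

Let $\Delta=(\delta_{ij}-p)_{i,j}$. Let $\cB_{ij}$ be the event that at least one of the following holds:
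\begin{enumerate}
\item $A$ with its $i$-th row deleted is not flat;
\item $A^*$ with its $j$-th row deleted is not flat;
\item $\|\Delta\|>\sqrt{d\omega}$.
\end{enumerate}
This event does not depend on $\xi_{ij}$. The matrix Bernstein inequality \cite{Tro} gives
\[
\bP[\|\Delta\|\ge s]\le2n\exp\left(-\frac{s^2/2}{d+s/3}\right).
\]
With Theorem \ref{flat}, this shows that $\bP[\cB_{ij}]\le e^{-c\omega}$.

Put $\cB=\bigcap_{i,j}\cB_{ij}$. For patterns of defect zero, average Theorem \ref{apriori}(b) using Jensen's inequality. For the other indecomposable patterns, use Lemma \ref{blocks}. Since $\omega=\log^3n$, the factor $n^{C\log n}$ is absorbed, and
\begin{equation}\label{bad}
\bP[\cI,\ \cB,\ X\le x]\le e^{-c\omega}x\qquad\text{for all }x>0.
\end{equation}

\begin{lem}\label{Qp}
If $\cB$ fails and $0<\s_n\le\eta_*$, then $|Q-p|\le\zeta p$.
\end{lem}

\begin{proof}
Choose $i,j$ for which $\cB_{ij}$ fails, and let $B$ be $A$ with row $i$ deleted. Then $\|Bv\|\le\eta_*$. By Cauchy--Schwarz, for every $l$,
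\[
|v_l|^2\le\big((B^*B+\eta_*^2)^{-1}\big)_{ll}\cdot v^*(B^*B+\eta_*^2)v\le2\eta_*W_B(\eta_*)_{ll}\le8\omega/n.
\]
In the same way $\|u\|_\infty^2\le8\omega/n$.

Since $A^*A\succeq B^*B$, we have $\tr W_A(\eta_t)\le\tr W_B(\eta_t)\le2n/\sqrt d$. So at most $4n\eta_t/\sqrt d$ singular values of $A$ lie in $[0,\eta_t]$. Splitting the singular values at the points $\eta_t$ gives
\[
\sum_k\frac{\s_n}{\s_k}\le8\omega+16\omega t_*+2\omega\le C\omega\log n.
\]
Now expand $A^{-1}$ in singular vectors:
\[
Q=\sum_k\frac{\s_n}{\s_k}\sum_{a,b}(p+\Delta_{ab})\Big(u_a\overline{u_a^{(k)}}\Big)\Big(\overline{v_b}\,v_b^{(k)}\Big).
\]
By orthonormality, the terms containing $p$ add up to exactly $p$. The two vectors in large parentheses have norms at most $\|u\|_\infty$ and $\|v\|_\infty$. Therefore
\[
|Q-p|\le\|\Delta\|\,\|u\|_\infty\|v\|_\infty\sum_k\frac{\s_n}{\s_k}\le Cp\,\frac{\omega^{5/2}\log n}{\sqrt d}\le\zeta p.\qedhere
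\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{indec}]
Let $F(y)=\bP[X\le py/n\mid\cI]$. Suppose first that $0<y\le\omega^2$, so that $x=py/n\le\eta_*^2$. Average Lemma \ref{loop} over $S$ given $\cI$, and divide by $p$. Off $\cB$ use Lemma \ref{Qp}. On $\cB$ use $|Q|\le\sqrt n$ and \eqref{bad}. The result is
\[
F(y)=\int_0^y(1-F(t))\,dt+r(y),\qquad|r(y)|\le\zeta F(y)+e^{-c\omega}y.
\]
Since $\zeta\le1/\log n$, this gives $F(y)\le2y$. Since also $F\le1$ and $\zeta\ge n^{-1/2}$, we get $|r(y)|\le C\zeta\min(y,1)$.

The difference $H(y)=F(y)-(1-e^{-y})$ satisfies $H(y)+\int_0^yH=r(y)$. Solving this equation,
\[
H(y)=r(y)-\int_0^ye^{t-y}r(t)\,dt=O(\zeta\min(y,1)).
\]
Thus $F(y)=(1+O(\zeta))(1-e^{-y})$ for $y\le\omega^2$. For larger $y$ the same holds because $1\ge F(y)\ge F(\omega^2)\ge1-C\zeta$. Finally, $\bP[\cI]=1-O(e^{-cd})$ by Lemma \ref{patterns}.
\end{proof}

\section{The Decomposable Case}\label{decproof}

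In this section we prove Theorem \ref{dec}. For $x\ge1$ it follows from $\bP[\cD]\le e^{-cd}$. So fix $0<x<1$, and put
\[
L=\log(1/x),\qquad\Lambda=\max(L+n^2,\ q^{-0.3n}).
\]
Note that $q^{-0.3n}\ge e^{0.3d}$ exceeds every fixed power of $n$.

\subsection{Expansion over Chains}

A \emph{flag} is a pair of ordered partitions $(I_1,\dots,I_r)$ of the rows and $(J_1,\dots,J_r)$ of the columns, with $r\ge2$ and $|I_a|=|J_a|=n_a\ge1$. Write $A^{ab}$ for the block $I_a\times J_b$ of $A$, and $D_a=A^{aa}$. The flag \emph{fits} if $A^{ab}=0$ for $a>b$ and every $D_a$ has an indecomposable pattern.

On $\cD$ some flag fits. This is the Dulmage--Mendelsohn decomposition \cite{DM}, obtained by repeatedly splitting along an $a\times(m-a)$ zero submatrix of an $m\times m$ diagonal block. A flag prescribes
\[
Z=\sum_{a<b}n_an_b
\]
zero entries.

A \emph{chain} of length $\ell\ge1$ is a sequence $1\le a_1<\dots<a_\ell\le r$. If the flag fits, then $A^{-1}$ is a signed sum, over all chains, of the blocks
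\[
D_{a_1}^{-1}A^{a_1a_2}D_{a_2}^{-1}\cdots A^{a_{\ell-1}a_\ell}D_{a_\ell}^{-1},
\]
each placed in its position. Give a chain the weight $w=e^{-1/n}n^{-2(r-\ell)}$. The weights add up to at most $e^{-1/n}(1+n^{-2})^r\le1$. So if $\|A^{-1}\|\ge x^{-1/2}$, the term of some chain has norm at least $wx^{-1/2}$. For that chain,
\begin{equation}\label{chain}
\prod_{t=1}^\ell\s_{\min}(D_{a_t})^2\le xw^{-2}\prod_{t=1}^{\ell-1}\|A^{a_ta_{t+1}}\|_{HS}^2.
\end{equation}

Fix a flag and a chain. Distinct blocks of $A$ are independent. Let $Y_a=K_{n_a}\s_{\min}(D_a)^2$ if the pattern of $D_a$ is indecomposable, and $Y_a=\infty$ otherwise. By Lemma \ref{blocks}, each $Y_a$ stochastically dominates a uniform variable on $[0,1]$.

Condition on the blocks above the diagonal, and then use the concavity of $\phi_\ell$ together with $\bE\|A^{ab}\|_{HS}^2=pn_an_b$. This shows that the flag fits and \eqref{chain} holds with probability at most $q^Z\phi_\ell(Mx)$, where
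\[
M=w^{-2}\prod_{t=1}^\ell K_{n_{a_t}}\prod_{t=1}^{\ell-1}p\,n_{a_t}n_{a_{t+1}}.
\]
Since $M\ge p^{2n}\ge n^{-2n}$, we have $\ell+\log_+(1/(Mx))\le\Lambda$. By \eqref{phi},
\begin{equation}\label{sum}
\bP[\cD,\ X\le x]\le x\sum_{\ell=1}^nb_\ell\Lambda^{\ell-1},\qquad b_\ell=\frac1{(\ell-1)!}\sum q^ZM.
\end{equation}
The last sum runs over all flags and all their chains of length $\ell$.

\subsection{The Upper Bound}

We estimate $b_\ell$ in two ways.

\begin{lem}\label{coeff}
For $1\le\ell\le n$ and $h=n-\ell$,
\begin{equation}\label{long}
b_\ell\Lambda^{\ell-1}\le e^{2/n}\,\kappa\,\Lambda^{n-1}\left(\frac{n^Cq^{-(h+1)/2}}\Lambda\right)^h.
\end{equation}
For $1\le\ell\le n/2$ we also have
\begin{equation}\label{short}
b_\ell\Lambda^{\ell-1}\le e^{-cd}\left(q^{0.6n}\Lambda\right)^{\ell-1}.
\end{equation}
\end{lem}

\begin{proof}
Since $\ell\le r\le n$, we have $\sum_a(n_a-1)=n-r\le h$ and $r-\ell\le h$. In particular,
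\begin{equation}\label{Z}
Z=\binom n2-\sum_a\binom{n_a}2\ge\binom n2-\binom{h+1}2=(\ell-1)\left(n-\frac\ell2\right).
\end{equation}
The sequence $(n_a)$ is determined by the at most $h$ elements of $\{1,\dots,n-1\}$ that are not among its partial sums. So there are at most $n^h$ such sequences. Each has at most $n!^2$ flags and at most $n^h$ chains of length $\ell$.

We have $K_m\le p\,n^{C(m-1)}$ for every $m\ge1$. Also $\prod_an_a\le n^h$ and $w^{-2}\le e^{2/n}n^{4h}$. As $p\ge1/n$, it follows that
\[
M\le e^{2/n}p^{2\ell-1}n^{Ch}\le e^{2/n}p^{2n-1}n^{(C+2)h}.
\]
Finally, $1/(\ell-1)!\le n^h/(n-1)!$. Combining these bounds with \eqref{Z} gives \eqref{long}.

For \eqref{short}, sort the flags by $g=n-\max_an_a\ge1$. We have $r\le g+1$. A flag is determined by $r$, the position of a largest block, and the placement of the $g$ rows and $g$ columns outside that block. So there are at most $n^{Cg}$ pairs of a flag and a chain with a given $g$.

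The blocks other than the largest have total size $g$, and each has size at most $n/2$. The largest block either has size above $n/2$, or has size at most $n/2\le g$. Hence $M\le n^{C(g+\log n)}$. Moreover,
\[
Z=\frac12\sum_an_a(n-n_a)\ge\frac{ng}2.
\]
For $\ell\le n/2$, \eqref{Z} gives $Z\ge\frac34n(\ell-1)$. Averaging these two bounds with weights $\frac15$ and $\frac45$ yields $Z\ge0.1ng+0.6n(\ell-1)$. Therefore
\[
b_\ell\le q^{0.6n(\ell-1)}\sum_{g\ge1}n^{C(g+\log n)}e^{-0.1dg}\le e^{-cd}q^{0.6n(\ell-1)}.\qedhere
\]
\end{proof}

We now sum \eqref{sum}. By \eqref{long}, the term $\ell=n$ is at most $e^{2/n}\kappa\Lambda^{n-1}$. The other terms fall into three cases.
\begin{enumerate}
\item If $n/2<\ell<n$, then $(h+1)/2\le0.26n$. Since $\Lambda\ge q^{-0.3n}$, the ratio in \eqref{long} is at most $n^Cq^{0.04n}\le e^{-cd}$.
\item If $\ell\le n/2$ and $\Lambda\ge q^{-0.6n}$, the same ratio is at most $n^Cq^{0.1n}\le e^{-cd}$, because $h+1\le n$.
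\item If $\ell\le n/2$ and $\Lambda<q^{-0.6n}$, then \eqref{short} bounds the term by $e^{-cd}$.
\end{enumerate}
Altogether,
\begin{equation}\label{upper}
\bP[\cD,\ X\le x]\le(1+O(1/n))\,\kappa\,x\Lambda^{n-1}+e^{-cd}x.
\end{equation}

If $L<q^{-0.3n}$, then $\Lambda\le2q^{-0.3n}$, and
\[
\kappa L^{n-1}\le\kappa\Lambda^{n-1}\le(2n)^{2n}q^{0.2n(n-1)}\le e^{-cd}.
\]
In this case both the probability and the main term in Theorem \ref{dec} are $O(e^{-cd}x)$, so the theorem holds.

If $L\ge q^{-0.3n}$, then $\Lambda^{n-1}=(L+n^2)^{n-1}=(1+O(1/n))L^{n-1}$. So \eqref{upper} is the required upper bound, and it remains to match it from below.

\subsection{The Lower Bound}

Assume $L\ge q^{-0.3n}$. For each ordering of the rows and each ordering of the columns, consider the event that the reordered pattern is upper triangular and contains the whole diagonal and superdiagonal. Each of these $n!^2$ events lies in $\cD$ and has probability $p^{2n-1}q^{\binom n2}$.

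The events are disjoint. Indeed, the first column is the only one with a single nonzero entry, and that entry identifies the first row. Deleting both and repeating recovers the two orderings.

Fix such a pattern $S$, in its triangular ordering. Let $A'$ be $A$ without its last row and first column. By Cramer's rule,
\[
X^{-1}\ge|(A^{-1})_{1n}|^2=\frac{|\det A'|^2}{\prod_i|\xi_{ii}|^2}.
\]
The diagonal entries of $A'$ are the $\xi_{i,i+1}$. Condition on all the other entries of $A$. The determinant of $A'$ is affine in its first diagonal entry, and the coefficient is the complementary principal minor. By \eqref{anderson}, dropping the constant term makes its modulus stochastically smaller. Repeating this along the diagonal shows that $|\det A'|$ stochastically dominates $\prod_i|\xi_{i,i+1}|$. Hence
\[
\bP_S[X\le x]\ge\bP[E_1\cdots E_n\le x\Pi],\qquad\Pi=E_1'\cdots E_{n-1}',
\]
where all the $E_i$ and $E_i'$ are independent standard exponentials.

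The density of $(E_1,\dots,E_n)$ is at least $e^{-1/n}$ on $[0,n^{-2}]^n$. Therefore
\[
\bP[E_1\cdots E_n\le y]\ge e^{-1/n}n^{-2n}\phi_n(n^{2n}y),\qquad y>0.
\]
On the event $\max_iE_i'\le n$ we have $\Pi\le n^n$, and
\[
\bE\left[\Pi\,\mathbf 1_{\max E_i'\le n}\right]=\left(1-(n+1)e^{-n}\right)^{n-1}\ge1-1/n.
\]
Taking $y=x\Pi$ and using \eqref{phi}, we obtain
\[
\bP_S[X\le x]\ge\left(1-\frac2n\right)\frac{x(L-3n\log n)^{n-1}}{(n-1)!}=(1-O(1/n))\frac{xL^{n-1}}{(n-1)!}.
\]
Multiplying by $n!^2p^{2n-1}q^{\binom n2}$ gives $\bP[\cD,\ X\le x]\ge(1-O(1/n))\kappa xL^{n-1}$. This proves Theorem \ref{dec}, and with it Theorem \ref{main}. \qed

\section{Discussion on Moments of the Inverse}

Because Theorem \ref{main} has no additive error, it can be integrated over all scales. Under its assumptions, uniformly in $0<s<1$,
\begin{align*}
\bE\left[\|A^{-1}\|^{2s};\ \det A\ne0\right]&=\int_0^\infty sx^{-s-1}\,\bP[0<X\le x]\,dx\\
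&=(1+O(\zeta))\left(\Gamma(1-s)\Big(\frac np\Big)^s+\frac{s\,n!^2p^{2n-1}q^{\binom n2}}{(1-s)^n}\right).
\end{align*}
For fixed $s$ the second term is negligible. For example,
\[
\bE\left[\|A^{-1}\|\ \middle|\ A\text{ is invertible}\right]=(1+o(1))\sqrt{\pi n/p}.
\]
As $s\to1$, however, the moment blows up like $(1-s)^{-n}$, while for a Ginibre matrix it blows up like $(1-s)^{-1}$.

We have not optimized the exponent $20$ in the assumption $np\ge(\log n)^{20}$. Our argument loses powers of $\log n$ in Lemmas \ref{spread} and \ref{Qp}, and it does not reach $np$ of order $\log n$. This leaves the following question.
\begin{quote}
Does the formula of Theorem \ref{main} hold, with relative error $o(1)$, whenever $C\log n\le np<n$?
\end{quote}

\end{document}
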